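# Counting the Limiting Scenarios of a Radial Network with an Application to Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk guarantees of scenario optimization depend on the number of support constraints. In distribution grids this number is believed to be small, but the bounds available before sampling grow linearly with the number of controls or buses. In this paper we bound its expectation using only the layout of the grid. On a radial network with independent customers, identically distributed within each class, the expected number of the $N$ scenarios that are strictly extreme at some bus or line is $O(\Lambda\ln N)$. Here $\Lambda$ adds up, over all buses, the fraction of the downstream customers connected at that bus. The bound holds for all load distributions, line resistances and objectives, and its order cannot be improved. For a feeder with $n$ customers of one class it is $O(\ln n\,\ln N)$. As an application, we replace the number of buses in Boole's inequality by $O(\Lambda\ln(1/\epsilon))$, and we bound the risk after scenarios are removed.

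## I. Introduction

The set-points of a distribution grid must respect voltage and flow limits under loads whose distribution is unknown. The scenario approach [1], [2] imposes these limits for a finite sample of loads. Its guarantees are governed by the support constraints, the scenarios whose removal improves the cost.

Before sampling, the number of support constraints can be bounded by the number of decision variables [1], by the support rank [3] or, for additive uncertainty, by the number of limits [4]. In a grid with controls at many buses, all three are large. After sampling, the observed number gives better certificates [5]–[7], and very small values have been reported in power systems [8].

Picallo and Dörfler [9] combine this observation with the removal of scenarios [10], and apply it to a distribution feeder. They note that the number of support constraints is not known in advance, and they explain their gains by the intuition that few load conditions are limiting. This raises a question: does the structure of a feeder force the limiting scenarios to be few, whatever the distribution of a customer's load?

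We show that it does when customers are independent and fall into a few classes. Up to logarithms, the expected count is governed by the number of feeder ends, and not by the number of buses or controls. No moment, density or symmetry condition is needed. We also give lower bounds and an extension to common factors such as weather.

Along a feeder, flows form a random walk and voltage drops form a weighted integral of it. The problem is therefore to count the distinct leaders among $N$ such processes. For Gaussian walks, the order of the corresponding crossing probabilities is classical [11], [12]. For simple random walks, [13] bounds the number of lead changes by $O(\sqrt{n\ln N})$. Our proof borrows the dominance idea used to count Pareto maxima [14] and Shearer's entropy inequality [15]. We are not aware of an earlier bound that is logarithmic in $n$ and uniform over all distributions.

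Section II fixes the definitions and recalls known bounds. Section III states the main result, and Section IV applies it to optimal power flow. Section V concludes. The proofs are in the appendices.

## II. Definitions and results for additive uncertainty

**Definition 1 (additive uncertainty).** Let $\omega_j(\delta)$ be finitely many monitored quantities depending on a random vector $\delta$. We consider

$$
\min_{x\in\mathcal X\subseteq\mathbb R^d}c^Tx\quad\text{s.t.}\quad P\big(\underline b_j(x)\le\omega_j(\delta)\le\overline b_j(x)\ \ \forall j\big)\ge1-\epsilon. \tag{1}
$$

Each one-sided inequality is called a *limit*. The violation probability $V(x)$ is the probability that some limit fails. The scenario program imposes all limits for $N$ independent samples $\delta^{(1)},\dots,\delta^{(N)}$.

**Definition 2 (limiting scenario).** A scenario is *limiting* if, among the $N$ scenarios, it is the unique maximizer or the unique minimizer of some $\omega_j$. The number of limiting scenarios is $K_N$.

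Removing one non-limiting scenario leaves the feasible set unchanged. Hence there are at most $K_N$ support constraints, for every objective and without convexity.

### A. Bounds before sampling [1], [4]

A feasible convex scenario program has at most $d$ support constraints [1], and at most one per limit [4, Proposition 2]. These bounds hold for every sample, so they cannot reflect that neighboring buses are usually extreme in the same scenario.

### B. Risk given the limiting scenarios [7], [16]

In [7], the observed number of row-wise extreme scenarios is used to certify the risk. We need only the following consequence of exchangeability, which goes back to Efron [16]. Let $\nu_N$ be the conditional probability that a new vector $\omega(\delta)$ leaves the smallest box containing the $N$ sampled ones. Then

$$
\mathbb E\nu_N=\frac{\mathbb EK_{N+1}}{N+1}. \tag{2}
$$

## III. Limiting scenarios given the network

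Consider a finite tree whose root $0$ is the substation and whose other vertices are buses. Bus $v$ has parent $\pi(v)$ and line coefficient $r_v\ge0$. There are $n$ customers, each connected at a bus, with real loads $\delta_h$. Each of the $\ell$ leaves has at least one customer. "Downstream of $v$" always includes $v$. The monitored quantities are the flows and voltage drops

$$
F_v=\sum_{h\text{ downstream of }v}\delta_h,\qquad W_v=W_{\pi(v)}+r_vF_v. \tag{3}
$$

**Assumption 1 (customer classes).** The loads and the substation offset $W_0$ are independent. The customers are divided into $q$ classes, and loads in the same class have the same distribution.

**Definition 3 (total share).** Let $m_{v,c}$ and $n_{v,c}$ be the numbers of customers of class $c$ at bus $v$ and downstream of $v$. With $0/0=0$, put

$$
\theta_v=\max_c\frac{m_{v,c}}{n_{v,c}},\qquad \Lambda=\sum_v\theta_v. \tag{4}
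$$

This quantity satisfies

$$
\ell\le\Lambda\le q\,\ell\ln(1+2n/\ell). \tag{5}
$$

Indeed, every leaf has $\theta_v=1$. For the upper bound, partition the buses into $\ell$ downward paths. A class with $m$ customers on a path contributes at most $\sum_{i\le m}1/i\le\ln(1+2m)$ there, and concavity gives (5).

The main result is the following.

**Theorem 1.** *Under Assumption 1, for every $N\ge3$,*

$$
\mathbb EK_N\le C\Lambda\ln N, \tag{6}
$$

*where $C$ is an absolute constant.* See Appendix A for the proof.

Note that (6) involves neither the load distributions nor the line coefficients. The next theorem shows that $\Lambda$ is needed on every network, and that the logarithm is needed on some. Let $K_N^+\le K_N$ count the unique maximizers of the voltage drops alone.

**Theorem 2.**

*(a) For every network with all $r_v>0$ and every $N\ge\max\{3,n^2\}$, there are bounded nonnegative loads satisfying Assumption 1 with $\mathbb EK_N^+\ge\Lambda/(4q)$.*

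*(b) Let $\ell$ disjoint paths of $m$ buses leave the substation, with one standard Gaussian load per bus. If $N$ exceeds an absolute constant, $m\ge\ln^2N$ and $\Lambda\le N^{1/5}$, then some positive line coefficients give $\mathbb EK_N^+\ge10^{-3}\Lambda\ln N$.*

See Appendix B for the proof.

These are also lower bounds on the number of support constraints. When all $r_v>0$, the matrix $Z$ that maps bus loads to drops is invertible. The support constraints of the linear program $\min\{\mathbf 1^TZx: Zx\ge W^{(i)}\ \forall i\}$ are exactly the scenarios counted by $K_N^+$.

Some restriction on dependence is necessary. With one customer per bus, invertibility of $Z$ lets dependent loads produce independent continuous drops. The expected count is then of the order of the smaller of $N$ and the number of buses. A fixed number of common factors, however, costs only logarithms.

**Proposition 1 (common factors).** *Replace each load $\delta_h$ by $\delta_h+\gamma_h(\zeta_1,\dots,\zeta_f)$. Suppose the $\zeta_i$ are independent of each other and of the variables in Assumption 1, and each $\gamma_h$ is nondecreasing in every argument. Then $\mathbb EK_N\le C_f\Lambda\ln^{f+2}N$ for $N\ge3$, where $C_f$ depends only on $f$.* See Appendix C for the proof.

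The functions $\gamma_h$ may differ between customers, as they do for solar panels of different sizes under the same irradiation.

**Remark 1 (constants).** The proof gives $C=15000$, which we have not optimized. Theorem 1 thus determines a growth rate, but does not improve numerical certificates for feeders of ordinary size. For flows, Theorem 3(b) below has constant 2.

### A. Illustrative example

Take a path of $n$ buses with one customer each, all of one class. Then $\Lambda=1+\frac12+\dots+\frac1n$. For Gaussian loads, positive line coefficients and $N\ge n$, the linear program above has $n$ support constraints with positive probability. The bounds of Section II-A are therefore exact in the worst case. Nevertheless, the expected number is $O(\ln n\,\ln N)$, and the same holds for discrete or heavy-tailed loads.

If instead each bus is connected directly to the substation, then $\Lambda=n$. The two networks have the same numbers of buses, limits and controls.

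## IV. Power system application

The optimal power flow problem in [9] uses the linear model

$$
|V|=|V_0|+\operatorname{diag}(|V_0|)^{-1}\big(Z_p(P_G+P_L)+Z_q(Q_G+Q_L)\big), \tag{7}
$$

with voltage magnitudes $|V|$, generation $P_G,Q_G$ and uncertain loads $P_L,Q_L$. Consider a single-phase radial grid without shunts, with $|V_0|=\mathbf 1$. The entries $(v,w)$ of $Z_p$ and $Z_q$ are the resistance and reactance of the path shared by buses $v$ and $w$ [17].

If $Q_L=\kappa P_L$ with $\kappa\ge0$, the load term in (7) is $-W_v$, where $r_v$ is the line resistance plus $\kappa$ times its reactance. Generation only shifts the limits. Voltage and active-flow constraints then have the form (1), (3), wherever the generators are placed. We keep Assumption 1 throughout this section.

Chance constraints are often imposed one limit at a time. Boole's inequality then multiplies the individual risk by the number of limits. On a radial grid the loss is controlled by $\Lambda$ instead.

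**Theorem 3.** *Let $0<\epsilon_0\le e^{-2}$, and suppose a fixed decision $x$ violates each limit with probability at most $\epsilon_0$.*

*(a) Then $V(x)\le4C\Lambda\,\epsilon_0\ln(1/\epsilon_0)$.*

*(b) The probability that some upper flow limit is violated is at most $2\Lambda\,\epsilon_0\ln(1/\epsilon_0)$.*

See Appendix C for the proof.

The Gaussian example in Appendix B attains this order. For the path of Section III-A with $n=1000$ and $\epsilon_0=10^{-4}$, part (b) gives a risk below $1.4\%$ for every load distribution, while Boole's inequality gives $10\%$.

The second consequence concerns removal. It covers any rule that removes at most $R$ scenarios, including adaptive rules such as that of [9]. It even allows a different set of scenarios to be removed for each limit.

**Theorem 4.** *Fix $\beta\in(0,1)$ and an integer $R\ge0$. Put $g=\max\{4R,\lceil8\ln(1/\beta)\rceil\}$ and let $N\ge3g$. With probability at least $1-\beta$, every $x$ for which each limit is violated by at most $R$ scenarios satisfies*

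$$
V(x)\le8C\Lambda\,\frac gN\ln\frac Ng.
$$

See Appendix C for the proof.

For fixed $R$ and $\beta$, a sample of size $O\big(\frac\Lambda\epsilon\ln\frac{2\Lambda}\epsilon\big)$ therefore guarantees risk $\epsilon$. This holds simultaneously for all objectives and all sets of controls, including discrete ones.

## V. Conclusions

We have shown that the layout of a radial network controls the expected number of its limiting scenarios. For one customer class and $N\ge\max\{3,n^2\}$, the worst case over load distributions lies between $\Lambda/4$ and $C\Lambda\ln N$ on every network with positive line coefficients, and the upper order is attained. The analysis does not cover three-phase coupling or the measurement update of the samples used in [9]. These extensions and a practical constant for voltages remain open.

## Appendix A. Proof of Theorem 1

Write $L=\ln N>1$ and $\phi(p)=p\ln(1/p)$. We first show that the rank of a scenario's flow changes little over a stretch of total share $O(1/L)$. We then bound the number of leaders on each such stretch by a difference of ranks, and these differences telescope.

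### 1) Reductions

A unique maximizer remains one under small perturbations. By Fatou's lemma, upper bounds on $\mathbb EK_N^+$ therefore pass to limits.

With $r_v=\lambda^{\operatorname{depth}(v)}$ and $\lambda\to\infty$, we have $W_v/r_v\to F_v$, so a bound for drops also holds for flows. Changing the signs of the loads and of $W_0$ handles minima. It thus suffices to prove $\mathbb EK_N^+\le3750\Lambda L$.

By the same argument, we may assume that all $r_v>0$ and that a small independent Gaussian variable has been added to each load and to $W_0$. Then ties have probability zero, and $G_v(y)=P(F_v>y)$ is a continuous decreasing bijection from $\mathbb R$ onto $(0,1)$. Define

$$
U_v=G_v(F_v),\qquad\alpha_v=-\ln U_v.
$$

These variables are uniform and standard exponential, respectively.

A *segment* is a maximal downward path in which every bus except the last has exactly one child. The segments partition the buses, and there are at most $2\ell$ of them. Fix one and number its buses $1,\dots,T$ away from the substation.

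A *window* is an interval $J=\{s,\dots,t\}$ of the segment. For a window, put

$$
\Theta=\sum_{l=s}^{t-1}\theta_l,\qquad\overline\alpha=\max_{l\in J}\alpha_l,\qquad\underline\alpha=\min_{l\in J}\alpha_l.
$$

Let $\Theta_*$ be the value of $\Theta$ for the whole segment. Leaves are last buses, so the values $\Theta_*$ of all segments add up to at most $\Lambda-\ell$.

### 2) One bus

**Lemma 1.** *For $l<T$ and $p\in(0,1)$, let $\hat p=G_{l+1}\big(G_l^{-1}(p)-(F_l-F_{l+1})\big)$, a function of the loads at bus $l$. Then $\{U_l<p\}=\{U_{l+1}<\hat p\}$, $\mathbb E\hat p=p$, and*

$$
\mathbb ED(\hat p,p)\le\theta_l\phi(p),\qquad\text{where }D(y,p)=y\ln(y/p)-y+p. \tag{8}
$$

*Proof.* The equality of events is immediate. Since $U_{l+1}$ is uniform and independent of $\hat p$, it gives $\mathbb E\hat p=p$.

Let $P$ be the product law of the loads downstream of $l$, and let $Q=P(\,\cdot\mid U_l<p)$. Order these customers. Let $\eta_h\ge0$ be the $Q$-average relative entropy, with respect to $P_h$, of the $Q$-law of $\delta_h$ given all preceding loads. The chain rule gives $\sum_h\eta_h=\ln(1/p)$. For any set $A$ of these customers, the chain rule and convexity give

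$$
\mathrm{KL}(Q_A\|P_A)\le\sum_{h\in A}\eta_h.
$$

Average this inequality over all sets $A$ with exactly $m_{l,c}$ members of each class $c$. The right side averages to at most $\theta_l\ln(1/p)$. The left side is the same for all such sets, because $P$ and $Q$ are invariant under permutations within classes. When $A$ is the set of customers at bus $l$, we have $dQ_A/dP_A=\hat p/p$. Hence the left side equals $\mathbb ED(\hat p,p)/p$. ∎

Let $\psi$ be continuously differentiable and piecewise twice differentiable, with $\psi''(y)\le1/y$. Its first-order Taylor remainder is at most $D$, so

$$
\mathbb E\psi(\hat p)\le\psi(p)+\theta_l\phi(p). \tag{9}
$$

### 3) One window

We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$.

**Lemma 2.** *For every window and every $a>0$:*

*(a)* $P(\overline\alpha>a)\le2(1+\Theta a)e^{-a}$;

*(b)* $P(\underline\alpha>a)\ge\big(\tfrac12-\Theta(a+1)\big)e^{-a}$;

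*(c)* $\mathbb E[(a-\alpha_t)_+;\ \overline\alpha>a]\le\Theta a\,P(\overline\alpha>a)$;

*(d)* $\mathbb E[(a-\underline\alpha)_+;\ \alpha_s>a]\le(1+2\Theta a)e^{-a}$.

*Proof.* Put $u=e^{-a}$ and $p_s=u$. In each part we define $p_{l+1}$ from $\hat p_l$, the update of $p_l$ in Lemma 1. Thus $p_l$ depends only on the loads at buses $s,\dots,l-1$, and (8), (9) apply conditionally on these loads.

*(a)* Set $p_{l+1}=\max\{u,\hat p_l\}$. By induction, $\{\overline\alpha>a\}=\{U_t<p_t\}$, so $P(\overline\alpha>a)=\mathbb Ep_t$. Let $\psi(y)=y+u^2/y$ for $y\ge u$ and $\psi(y)=2u$ otherwise. We claim that, for $p\ge u$ and $y>0$,

$$
\psi(y)-\psi(p)-\psi'(p)(y-p)\le\frac{2u}pD(y,p). \tag{10}
$$

For $y\ge u$, the left side is $u^2(y-p)^2/(yp^2)$. The claim follows from $D(y,p)\ge(y-p)^2/(2\max\{y,p\})$ and $u\le\min\{y,p\}$.

For $y<u$, put $\mu=u/p$ and $z=y/u$. Then (10) reads

$$
2\mu z\big(1+\ln(1/z)\big)+2\mu z\ln(1/\mu)\le2\mu+z(1-\mu^2).
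$$

This follows from $z(1+\ln(1/z))\le1$ and $2\mu\ln(1/\mu)\le1-\mu^2$ on $(0,1]$.

Since $\psi(p_{l+1})=\psi(\hat p_l)$ and $p_l\ge u$, (8) and (10) give $\mathbb E\psi(p_{l+1})\le\mathbb E\psi(p_l)+2u\theta_la$. Hence $\mathbb Ep_t\le\mathbb E\psi(p_t)\le2u(1+\Theta a)$.

*(b)* Set $p_{l+1}=\min\{u,\hat p_l\}$, so that $P(\underline\alpha>a)=\mathbb Ep_t$. Let $\psi(y)=y-y^2/(2u)$ for $y\le u$ and $\psi(y)=u/2$ otherwise. Apply (9) to $-\psi$, using $\phi(p)\le u(a+1)$ for $p\le u$. This gives

$$
\mathbb Ep_t\ge\mathbb E\psi(p_t)\ge u/2-\Theta u(a+1).
$$

*(c)* Use the sequence from (a), for which $\mathbb Ep_l$ is nondecreasing and $\phi(p_l)\le ap_l$. Let $\psi(y)=D(\max\{y,u\},u)$. By (9), the left side of (c) equals

$$
\mathbb E\int_u^{p_t}\ln(y/u)\,dy=\mathbb E\psi(p_t)\le\sum_{l=s}^{t-1}\theta_l\,a\,\mathbb Ep_l\le\Theta a\,\mathbb Ep_t.
$$

*(d)* Set $p_{l+1}=\hat p_l$. Then $M_l=p_l/u$ is a bounded martingale starting at 1, and $\{\alpha_s>a\}=\{U_l<p_l\}$ for every $l\in J$. Put $M^*=\max_lM_l$. On this event $(a-\underline\alpha)_+\le\ln M^*$, so the left side of (d) is at most $uw$, where $w=\mathbb E[M_t\ln M^*]$.

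By (8) and concavity of $\phi$, we have $\mathbb E[M_t\ln M_t]\le\Theta a$. Integrating Doob's maximal inequality gives $\mathbb EM^*\le1+w$. Since $M_t\ln M^*\le M_t\ln M_t+M^*/e$, we obtain $w\le\Theta a+(1+w)/e$. Therefore $w\le1+2\Theta a$. ∎

### 4) Leaders in a short window

Call a window *short* if $\Theta\le1/(8L)$. For a short window and $0<a\le L$, Lemma 2 gives

$$
P(\overline\alpha>a)\le\tfrac94e^{-a},\qquad P(\underline\alpha>a)\ge\tfrac14e^{-a}. \tag{11}
$$

Superscripts now index scenarios. Let $I_k=\arg\max_iW_k^i$ be the leader at bus $k$, and let $K_J$ be the number of distinct leaders in a short window $J$.

Let $\rho\ge0$ be the sum of the line coefficients from the root to the parent of $s$. For $s-1\le k\le t$, where $s-1$ denotes that parent,

$$
W_k^i=Y^i+\rho F_s^i+\sum_{l=s}^kr_lF_l^i. \tag{12}
$$

Here $Y^i$ depends only on the substation offset and the loads that are not downstream of $s$.

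Define $W_k^i(a)$ by replacing every $F_l^i$ in (12) by its quantile $G_l^{-1}(e^{-a})$. For $k\in J$, this is an increasing bijection from $(0,\infty)$ onto $\mathbb R$. Let $\tau_k^i$ solve

$$
W_k^i(\tau_k^i)=\max_{j\ne i}W_k^j,
$$

and put $\tau^i=\min_{k\in J}\tau_k^i$. These thresholds are determined by $Y^i$ and the other scenarios. They are thus independent of the loads of scenario $i$ downstream of $s$. Monotonicity gives

$$
\underline\alpha^i>\tau_k^i\ \Longrightarrow\ I_k=i\ \Longrightarrow\ \overline\alpha^i>\tau_k^i. \tag{13}
$$

*Strong scenarios.* Call $i$ *strong* if $\underline\alpha^i>\tau^i+1$, and let $S_J$ be the number of strong scenarios. By (13), each of them is a leader in $J$.

Condition on $\tau^i$. If $\tau^i\le L-1$, then (11) shows that $P(\overline\alpha^i>\tau^i)$ is at most $9e$ times the probability that $i$ is strong. Otherwise it is at most $9e/(4N)$. By (13),

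$$
\mathbb EK_J\le9e\big(\mathbb ES_J+\tfrac14\big). \tag{14}
$$

*Packing.* Associate with each strong $j$ the interval $(\tau^j,\underline\alpha^j)$, whose length exceeds 1. These intervals have three properties.

First, they are disjoint. If $i\ne j$ and $Y^i\ge Y^j$, then $W_k^j(\underline\alpha^i)\le W_k^i$ for all $k\in J$. Hence $\tau^j\ge\underline\alpha^i$.

Second, they lie below $\overline\alpha^{I_t}$. More generally, $\underline\alpha^{I_k}\le\overline\alpha^{I_t}$ for $k\in J$, and also for $k=s-1$ when $s>1$. Indeed, if $I_k\ne I_t$, the increment $W_t-W_k$ is larger for $I_t$ than for $I_k$. So $F_l^{I_t}>F_l^{I_k}$ for some $l\in J$.

Third, suppose $s>1$ and put $i=I_{s-1}$. The interval of every strong $j\ne i$ lies above $\underline\alpha^i$. To see this, choose $k$ with $\tau^j=\tau_k^j$. Then

$$
W_{s-1}^j(\tau^j)\le W_{s-1}^j<W_{s-1}^i,\qquad W_k^j(\tau^j)\ge W_k^i.
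$$

Subtracting and using (12) gives $G_l^{-1}(e^{-\tau^j})>F_l^i$ for some $l\in J$. Thus $\tau^j>\underline\alpha^i$.

Comparing lengths, we conclude that

$$
S_J\le1+\overline\alpha^{I_t}-\underline\alpha^{I_{s-1}}\quad(s>1),\qquad S_J\le\overline\alpha^{I_t}\quad(s=1). \tag{15}
$$

*The upper end.* Define $\Phi_k=\mathbb E\alpha_k^{I_k}$ for $k\ge1$, and $\Phi_0=0$. Condition on $Y^i$ and the other scenarios, and put $a=\min\{\tau_t^i,L\}$. By (13), $\{I_t=i\}\subseteq\{\overline\alpha^i>a\}$. Integrating Lemma 2(a) and using Lemma 2(c), we get, conditionally,

$$
\begin{aligned}
\mathbb E[\overline\alpha^i-\alpha_t^i;\ I_t=i]
&\le\mathbb E(\overline\alpha^i-a)_++\mathbb E[(a-\alpha_t^i)_+;\ \overline\alpha^i>a]\\
&\le\big(\tfrac52+\tfrac9{32}\big)e^{-a}\le3e^{-a}.
\end{aligned}
$$

Under the same conditioning, (11) and (13) give $e^{-a}\le4P(I_t=i)+1/N$. Taking expectations and summing over $i$ yields

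$$
\mathbb E\overline\alpha^{I_t}\le\Phi_t+15. \tag{16}
$$

*The lower end.* Let $s>1$. Applying (13) to the window $\{s-1\}$ gives $\{I_{s-1}=i\}=\{\alpha_{s-1}^i>\sigma^i\}$, where $\sigma^i$ is independent of the loads of scenario $i$ downstream of $s-1$. In particular, $\mathbb Ee^{-\sigma^i}=1/N$, and concavity of $\phi$ gives $\mathbb E[\sigma^ie^{-\sigma^i}]\le L/N$.

Put $\Theta'=\theta_{s-1}+\Theta$. Apply Lemma 2(d) at level $\sigma^i$ to the window $\{s-1,\dots,t\}$, which need not be short. Adding the exponential overshoot of $\alpha_{s-1}^i$ above $\sigma^i$, we obtain

$$
\mathbb E[\alpha_{s-1}^i-\underline\alpha^i;\ I_{s-1}=i]\le\mathbb E\big[(2+2\Theta'\sigma^i)e^{-\sigma^i}\big]\le\frac{2+2\Theta'L}N.
$$

Summing over $i$ gives

$$
\mathbb E\underline\alpha^{I_{s-1}}\ge\Phi_{s-1}-2-2\Theta'L. \tag{17}
$$

With $\Theta'=0$ when $s=1$, (14)–(17) yield

$$
\mathbb EK_J\le9e\big(\tfrac{73}4+2\Theta'L+\Phi_t-\Phi_{s-1}\big). \tag{18}
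$$

### 5) Summation

Starting at bus 1, partition the segment into short windows, each as long as possible. Every window but the last has $\theta_s+\dots+\theta_t>1/(8L)$, so there are at most $1+8L\Theta_*$ windows. Their values $\Theta'$ add up to at most $\Theta_*$.

The terms $\Phi_t-\Phi_{s-1}$ telescope to $\Phi_T$. This is at most the expected maximum of $N$ standard exponentials, so $\Phi_T\le1+L\le2L$. By (18), the segment has at most $9eL(21+148\Theta_*)$ leaders in expectation. Summing over the segments,

$$
\mathbb EK_N^+\le9eL\big(42\ell+148(\Lambda-\ell)\big)\le3750\Lambda L.\qquad∎
$$

## Appendix B. Proof of Theorem 2

Take $W_0=0$.

*(a)* Choose a class $c$ with $\sum_vm_{v,c}/n_{v,c}\ge\Lambda/q$, and let $n'\le n$ be its size. Set the loads of all other classes to zero. Each load of class $c$ is zero with probability $1-1/N$. Otherwise it is a *spike*, uniform on $[1,1+\eta]$. Let $\rho_v$ be the sum of the line coefficients from the root to $v$, and choose $\eta>0$ with $(1+\eta)\rho_{\pi(v)}<\rho_v$ for all $v$.

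With probability at least $1-N\binom n2N^{-2}\ge\frac12$, no scenario has two spikes. Condition on this event. The scenarios remain independent, and each has a spike at a given customer of class $c$ with probability

$$
\frac1{N-1+n'}\ge\frac4{5N}.
$$

So if $n_{v,c}>0$, some spike occurs downstream of $v$ with probability at least $1-e^{-4/5}>\frac12$. Given that one occurs, the largest of them is at $v$ with probability $m_{v,c}/n_{v,c}$, by symmetry.

The scenario of that spike is the unique maximizer of $W_v$. Indeed, a downstream spike of size $y$ gives $W_v=\rho_vy$, while any other spike gives at most $(1+\eta)\rho_{\pi(v)}$. Different buses yield different scenarios in this way, since each scenario has at most one spike. Hence $\mathbb EK_N^+\ge\Lambda/(4q)$.

*(b)* We use the second moment method. Let $\Psi$ be the standard Gaussian tail, let $\Psi(z)=1/N$, and put $L=\ln N$. For large $N$ we have $z^2\ge3L/2$.

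Let $F_{b,k}$ be the flow on path $b$ with $k$ downstream customers. Put

$$
A_{b,k}=\{F_{b,k}>z\sqrt k\},\qquad X=\sum_{b=1}^\ell\ \sum_{L\le k\le m}\frac{\mathbf 1_{A_{b,k}}}k.
$$

Since $\Lambda=\ell\sum_{k\le m}1/k$ and $m\ge L^2$, we have $\mathbb EX\ge\Lambda/(3N)$ for large $N$.

Two standard Gaussians with correlation $\varrho\ge0$ both exceed $z$ with probability at most

$$
\Psi\Big(z\sqrt{\tfrac2{1+\varrho}}\Big)\le\frac1N\exp\Big(-\frac{z^2}2\cdot\frac{1-\varrho}{1+\varrho}\Big),
$$

because their sum must exceed $2z$ and $e^{y^2/2}\Psi(y)$ is decreasing.

For indices $j,k$ on the same path with $k/4\le j\le4k$,

$$
\frac{1-\varrho}{1+\varrho}=\frac{|j-k|}{(\sqrt j+\sqrt k)^2}\ge\frac{|j-k|}{9k}.
$$

All other pairs have $\varrho\le\frac12$. For $k\ge L$ and large $N$, it follows that

$$
\mathbb E[X\mid A_{b,k}]\le\frac4k\sum_{i\in\mathbb Z}e^{-L|i|/(12k)}+\Lambda N^{-1/4}\le\frac{100}L+N^{-1/20}\le\frac{101}L.
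$$

Therefore

$$
P(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{\Lambda L}{303N}.
$$

If a scenario has $X>0$, select one event $A_{b,k}$ that it satisfies. No other scenario satisfies this event with probability $(1-1/N)^{N-1}\ge1/e$. The expected number of unique flow maximizers is thus at least $\Lambda L/(303e)$. Finally, take $r_v=\lambda^{\operatorname{depth}(v)}$ with $\lambda$ large and apply Fatou's lemma, noting that $303e<1000$. ∎

## Appendix C. Proofs of Proposition 1 and Theorems 3 and 4

*Proposition 1.* The reductions of Appendix A still apply, with the signs of the factors also reversed for minima. By quantile transforms, we may take the factors to be uniform. Define $\alpha_l$ and $Y$ from the loads without the factors, and fix a short window. The factors add to each drop a nondecreasing function of $\zeta$.

Scenario $i$ cannot lead in the window if another scenario $j$ satisfies

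$$
\underline\alpha^j>\overline\alpha^i,\qquad Y^j\ge Y^i,\qquad\zeta^j\ge\zeta^i\ \text{componentwise}.
$$

Given scenario $i$ with $\overline\alpha^i\le L$, (11) shows that each $j$ does so with probability at least $e^{-\overline\alpha^i}\Pi/4$. Here $\Pi$ is a product of $f+1$ independent uniform variables, independent of $\overline\alpha^i$.

By (11) again, $P(e^{-\overline\alpha}<u,\ \overline\alpha\le L)\le9u/4$ for all $u\in(0,1)$. A product of $f+2$ independent uniforms has density $\ln^{f+1}(1/y)/(f+1)!$. So $i$ leads in the window with probability at most

$$
\frac9{4N}+\frac94\int_0^1e^{-(N-1)y/4}\,\frac{\ln^{f+1}(1/y)}{(f+1)!}\,dy=O_f\Big(\frac{L^{f+1}}N\Big).
$$

Sum over the $N$ scenarios and the at most $2\ell+8L(\Lambda-\ell)\le8\Lambda L$ windows. ∎

*Theorem 3(a).* Draw $N=\lceil1/\epsilon_0\rceil$ scenarios. If the first violates a limit at $x$, select one such limit. All other scenarios satisfy it with probability at least $(1-\epsilon_0)^{N-1}\ge\frac14$, and then the first scenario is limiting. Since $(\ln y)/y$ decreases for $y\ge e$,

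$$
\frac{V(x)}4\le\frac{\mathbb EK_N}N\le C\Lambda\,\epsilon_0\ln(1/\epsilon_0).
$$

*Theorem 3(b).* For smoothed loads, apply Lemma 2(a) to each whole segment with $a=\ln(1/\epsilon_0)\ge2$. Summing over the segments gives the bound

$$
2\epsilon_0\big(2\ell+(\Lambda-\ell)a\big)\le2\Lambda\epsilon_0a.
$$

For general loads, add independent Gaussians of standard deviation $\eta$ and raise each limit by $\sqrt\eta$. All violation indicators converge almost surely as $\eta\to0$. The left side above is a valid bound for every individual risk level in $(0,1)$ and is continuous in it, so it passes to the limit. ∎

*Theorem 4.* Form $g$ disjoint groups of $\lfloor N/g\rfloor$ scenarios. By (2) and Theorem 1, the expected probability of leaving a group's box is at most

$$
\bar\nu=C\Lambda\frac gN\ln\frac Ng.
$$

Call a group *good* if this probability is at most $4\bar\nu$. By Markov's inequality, the groups are independently good with probability at least $\frac34$. By Hoeffding's inequality, the number $g'$ of good groups is at least $g/2$ with probability at least $1-e^{-g/8}\ge1-\beta$.

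On this event, take any $x$ as in the theorem. A new scenario that violates a limit at $x$ leaves the box of every group containing no violator of that limit. It therefore leaves the boxes of at least $g'-R\ge g'/2$ good groups. Taking the expectation over the new scenario gives $V(x)\,g'/2\le4\bar\nu g'$, that is, $V(x)\le8\bar\nu$. ∎
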